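# Dimension-free black-box local optimization, with and without unimodality

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noisy evaluations of $F:[0,1]^d\to[0,1]$ are needed to find a point at which no change of one coordinate gains more than $\tau$. The known bound for unimodal functions is $\tilde O(dL/\tau^4)$. We show that the dimension can be removed altogether when $F$ is $L$-Lipschitz in the Euclidean norm, for a known $L\ge1$. An algorithm that perturbs all coordinates at once succeeds with constant probability after $\tilde O(L^2/\tau^5)$ samples if $F$ is unimodal along each axis, and after $\tilde O(L^3/\tau^6)$ samples without unimodality. The hidden factors do not involve $d$.

The second rate is optimal. For $d\ge1/\tau$ and $\tau\log(L/\tau)$ small, the minimax complexity without unimodality is $\tilde\Theta(\min\{dL/\tau^4,\,L^3/\tau^6\})$, so unimodality provably helps in high dimension. In the same regime we determine the complexity for changes of any fixed number of coordinates. For unimodal functions in high dimension, our lower bound $\tilde\Omega(L^2/\tau^4)$ leaves a gap of $1/\tau$.

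## 1 BLACK-BOX OPTIMIZATION IN MANY DIMENSIONS

Consider the problem

$$\max_{x\in[0,1]^d}F(x),\qquad F(x)=\mathbb E_z[f(x,z)],$$

where the only access to $F$ is through samples $f(x,z)$. In hyperparameter tuning, $x$ lists the settings and each sample is a training run.

Global maximization takes exponentially many samples in $d$, because a small bump can be hidden anywhere. Cutkosky et al. [2023] observed that tuning objectives are often close to unimodal along each axis, and aimed instead for a point that no change of one coordinate improves by more than $\tau$. Their coordinate ascent finds one with $\tilde O(dL/\tau^4)$ samples. They named a method that treats all dimensions together as perhaps the most pressing open direction.

The factor $d$ looks unavoidable. There are $d$ lines through each point, and merely *checking* a proposed answer takes $\Omega(d)$ samples (Section 2). We show that *finding* an answer does not.

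The reason is that a Euclidean Lipschitz bound allows only a few coordinates to be steep at any one point. This is weaker than the low effective dimension used to explain the success of random search [Bergstra and Bengio, 2012], since the steep coordinates may change from point to point. For example, partition the coordinates into blocks $S_j$ and let each $\chi_i$ be unimodal and $L$-Lipschitz. Then $\max_j\min_{i\in S_j}\chi_i(x_i)$ is unimodal along each axis and $L$-Lipschitz for every $d$, and it can depend on all the coordinates.

Our contributions are as follows.

- Section 3 gives an algorithm for unimodal Lipschitz functions whose sample complexity does not depend on $d$ (Theorem 1).
- Section 4 shows that the same algorithm is dimension-free without unimodality, and against changes of $k$ coordinates at once for any fixed $k$ (Theorem 2).
- Section 5 shows that the rates of Section 4 are optimal up to logarithms (Theorem 3). It also shows that a Lipschitz bound along each axis is not enough to remove $d$ (Theorem 4).

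| Objective | Coordinates changed | Upper bound | Lower bound |
|---|---|---|---|
| Lipschitz and unimodal | $1$ | $L^2/\tau^5$ | $L^2/\tau^4$ |
| Lipschitz | $1$ | $L^3/\tau^6$ | $L^3/\tau^6$ |
| Lipschitz | $k$ | $L^{3k}/\tau^{3k+3}$ | $L^{3k}/\tau^{3k+3}$ |

*Table 1: Samples needed for success probability $3/4$, up to powers of $\log(L/\tau)$ and constants depending on $k$. The upper bounds hold for all $d$. The lower bounds hold for $d\ge L^2/\tau^2$ and small $\tau\log(L/\tau)$.*

Our guarantees do not dominate coordinate ascent in every regime. They depend polynomially on the inverse failure probability. They also use the Euclidean Lipschitz constant, which can be $\sqrt d$ times the constant along the axes.

## 2 DEFINITIONS AND SETTING

Samples take values in $[0,1]$, and each uses an independent $z$. Except in Theorem 4(b), we assume $|F(x)-F(x')|\le L\|x-x'\|_2$ for a known $L\ge1$. No regularity of $f(\cdot,z)$ is needed.

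The accuracy $\tau$ and the failure probability $\delta$ lie in $(0,1/2]$, and we write

$$q=L/\tau .$$

The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(q/\delta)$ and constants depending on $k$. They hide powers of $\log d$ only in bounds that already contain $d$. We write $x^{i\to u}$ for $x$ with its $i$th coordinate replaced by $u$, and we identify distributions with their densities.

**Definition 1 (Unimodality).** *$F$ is unimodal if each function $u\mapsto F(x^{i\to u})$ is nondecreasing up to some point and nonincreasing after it.*

**Definition 2 (Local optimum).** *Let $\operatorname{gap}_k(x)$ be the maximum of $F(x')-F(x)$ over all $x'$ that differ from $x$ in at most $k$ coordinates. The point $x$ is a $(\tau,k)$-local optimum if $\operatorname{gap}_k(x)\le\tau$.*

For $k=1$ this is the notion of Cutkosky et al. [2023]. The change may be of any size, so a stationary point need not qualify.

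Checking Definition 2 is expensive. For $\tau\le1/4$, the $d$ functions $(2\tau-L\|x-e_i\|_2)_+$ are unimodal and have disjoint supports. The origin is a $(\tau,1)$-local optimum of the zero function and of none of these. Deciding whether it is one therefore takes $\Omega(d)$ queries, even without noise.

## 3 ALGORITHM AND ANALYSIS FOR UNIMODAL FUNCTIONS

### 3.1 PREVIOUS WORK

One-dimensional unimodal search goes back to Kiefer [1953], with noisy versions by Yu and Mannor [2011], Combes et al. [2020] and Cutkosky et al. [2023]. Applying a line search to each coordinate costs a factor $d$. So does coordinate ascent for pure equilibria of potential games with $d$ players [Song et al., 2022].

For Goldstein stationarity of Lipschitz functions, zeroth-order methods also pay a factor $d$, and must do so [Kornowski and Shamir, 2024, Zhang et al., 2026]. Milder dependence on $d$ is known under sparsity [Wang et al., 2018] or bounds on the Hessian spectrum [Yue et al., 2023]. We know of no earlier dimension-free bound for Definition 2.

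Our algorithm is assembled from sampling methods.

- Its main step is the proximal sampler [Lee et al., 2021]. Gopi et al. [2022] used concentration to implement that step for Lipschitz potentials with a dimension-free number of value queries.
- Its second step uses the acceptance rule of Barker [1965].
- Replacing a density by an unbiased estimate is the pseudo-marginal idea [Andrieu and Roberts, 2009].
- Balasubramanian et al. [2022] proposed Fisher information as a stationarity criterion for sampling. Chewi and Wibisono [2026] bounded it along the proximal sampler for smooth targets.

Lemmas 1 and 2 adapt these ideas, and we do not claim them as new. The new steps are Lemmas 3 and 4, which turn stationarity of a distribution into local optimality of a sample, and the lower bounds.

### 3.2 ALGORITHM

The algorithm has an inverse temperature $\beta\ge1$, an integer $m\ge1$, a jump rate $\rho\in(0,1]$ and a number of rounds $T$. Set

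$$n=\lceil4m\beta^2\rceil,\qquad \gamma=\beta/n,\qquad h=\frac1{4m\beta^2L^2},\qquad w(x)=(1+\gamma F(x))^n .$$

Let $\Pi$ be the distribution on the cube with density proportional to $w$. The weight $w$ plays the role of $e^{\beta F}$. It satisfies $1\le w\le e^\beta$, its logarithm is $\beta L$-Lipschitz, and for $s\ge0$,

$$F(x')\ge F(x)+s\quad\Longrightarrow\quad w(x')\ge e^{\beta s/2}w(x).\tag{1}$$

From $n$ samples at $x$ we obtain the unbiased estimate $W=\prod_{j=1}^n(1+\gamma f(x,z_j))$ of $w(x)$.

Let $\operatorname{fold}$ replace each coordinate by its distance to $2\mathbb Z$. Let $P(x,\cdot)$ be the law of $\operatorname{fold}(x+\sqrt h\,\xi)$ for a standard Gaussian $\xi\in\mathbb R^d$. This kernel has a symmetric density $p(x,y)$ on the cube.

> **Algorithm 1: Tilt$(Q)$**
>
> 1. Draw $m$ independent points from $Q$ and form an estimate $W$ at each. Let $W^*$ be the largest estimate.
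> 2. Repeat up to $m$ times: draw $X\sim Q$, form a fresh estimate $W$ at $X$, and return $X$ with probability $\min\{1,\,W/(e^2W^*)\}$.
> 3. If nothing was returned, return the last point drawn.

> **Algorithm 2: Diffuse and Jump**
>
> 1. Draw $\bar x_0$ uniformly from $[0,1]^d$.
> 2. For $t=1,\dots,T$:
>    - *Diffuse.* Draw $y\sim P(\bar x_{t-1},\cdot)$ and set $x_t=\text{Tilt}(P(y,\cdot))$.
>    - *Jump.* Form $x_t'$ from $x_t$ by replacing each coordinate, independently with probability $\rho$, by a uniform value. Set $\bar x_t=\text{Tilt}(\text{uniform on }\{x_t,x_t'\})$.
> 3. Return $x_t$ for a uniformly random $t\in\{1,\dots,T\}$.

Algorithm 2 uses at most $4mnT$ samples. It never tries to identify which coordinates matter.

**Lemma 1.** *If $Q=P(y,\cdot)$, or $Q$ is uniform on two points, the output of Algorithm 1 is within total variation distance $Ce^{-m/220}$ of the distribution proportional to $w\,dQ$. Here $C$ is an absolute constant.*

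The *ideal chain* is Algorithm 2 with every call to Tilt replaced by an exact draw from that distribution.

### 3.3 CONVERGENCE ANALYSIS

We cannot expect the chain to mix, and the analysis does not need it to. Its relative entropy to $\Pi$ starts below $\beta$ and never increases, so in most rounds it barely changes.

Call $\mu$ *regular* if $d\mu/d\Pi$ is positive and continuously differentiable. Its relative Fisher information is

$$I(\mu)=\int\Big\|\nabla\log\frac{d\mu}{d\Pi}\Big\|_2^2\,d\mu .$$

**Lemma 2.** *In the ideal chain, the law $\mu_t$ of $x_t$ is regular. For every $s>0$,*

$$\frac1T\sum_{t=1}^T I(\mu_t)\le\frac{2\beta}{hT},\qquad \frac1T\sum_{t=1}^T\mathbb P\big(F(x_t')\ge F(x_t)+s\big)\le\frac{2\beta}T+2e^{-\beta s/2}.$$

Unimodality enters only in the next lemma. On a unimodal line, no valley separates a poor point from the best one. Probability mass at the poor point therefore contributes to the Fisher information in that coordinate. A union bound over the coordinates costs nothing, because both $I(\mu)$ and $\|\nabla F\|_2^2$ are already sums over coordinates.

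**Lemma 3.** *If $F$ is unimodal and $\mu$ is regular, then*

$$\mu(\operatorname{gap}_1>\tau)\le\tfrac12I(\mu)+8q^2e^{-\beta\tau/4}.$$

**Theorem 1.** *Let $F$ be unimodal and $L$-Lipschitz. Run Algorithm 2 with any $\rho$ and with*

$$\beta=\frac4\tau\log\frac{32q^2}{\delta},\qquad m=\lceil C\log(q/\delta)\rceil,\qquad T=\lceil16m\beta^3L^2/\delta\rceil,$$

*where $C$ is a large absolute constant. With probability at least $1-\delta$, the output is a $(\tau,1)$-local optimum. In every dimension, the number of samples is*

$$O\Big(\frac{L^2}{\delta\tau^5}\log^8\frac q\delta\Big).$$

At constant confidence, this replaces the factor $d$ in $\tilde O(dL/\tau^4)$ by $L/\tau$. The proof tolerates approximate unimodality: valleys of depth at most $1/\beta$ cost only a constant factor (Appendix A.3).

## 4 GENERAL LIPSCHITZ FUNCTIONS VIA JUMPS

Without unimodality, the better point on a line may lie beyond a deep valley. The jump step can cross it. However, a jump that resamples the right coordinate also resamples about $\rho d$ others, and these could spoil the gain.

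The next lemma shows that they usually do not, once $\rho$ is somewhat smaller than $1/q^2$. This fails at some individual points. It holds at typical points of the chain, because the diffusion step keeps the distribution smooth.

**Lemma 4.** *Let $\mu$ be regular, let $V\sim\mu$, and form $V'$ by resampling each coordinate of $V$ with probability $\rho$. There is a constant $C_k$, depending only on $k$, such that*

$$\mu(\operatorname{gap}_k>\tau)\le\Big(\frac{8kq}\rho\Big)^k\,\mathbb P\big(F(V')\ge F(V)+\tfrac\tau4\big)+C_k\,\rho\,\big(I(\mu)+\beta^2L^2+q^2\log^2q\big).$$

The main difficulty is to choose an improving move as a smooth function of the current point. An ordinary softmax over moves, as in the exponential mechanism [McSherry and Talwar, 2007], would bring in $\log d$. We use a truncated softmax, and bound the number of moves that survive the truncation by a Poincaré inequality.

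**Theorem 2.** *Fix $k\ge1$ and let $F$ be $L$-Lipschitz. Run Algorithm 2 with*

$$\beta=\frac{C_1}\tau\log\frac q\delta,\qquad \rho=\frac{c\,\delta}{\beta^2L^2},\qquad m=\Big\lceil C_2\log\frac q\delta\Big\rceil,\qquad T=\Big\lceil\frac{8m\beta}\delta\Big(\frac{8kq}\rho\Big)^k\Big\rceil,$$

*for suitable constants $c,C_1,C_2$ depending only on $k$. With probability at least $1-\delta$, the output is a $(\tau,k)$-local optimum. In every dimension, the number of samples is*

$$\tilde O\Big(\frac{L^{3k}}{\delta^{k+1}\,\tau^{3k+3}}\Big).$$

In low dimension, it is better to test all moves on a grid. That takes $\tilde O((dq)^k/\tau^3)$ samples (Appendix B.4). For $k=1$, this shows that the rate $\tilde O(dL/\tau^4)$ does not require unimodality.

## 5 LOWER BOUNDS

The better of these two methods is optimal.

**Theorem 3.** *For each $k\ge1$ there is $c_k>0$ with the following property. Suppose $\tau\log q\le c_k$ and $d\ge1/\tau$. An algorithm that returns a $(\tau,k)$-local optimum with probability more than $1/4$ for every $L$-Lipschitz $F$ needs a budget of at least*

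$$c_k\,\frac{\big(q\min\{d,q^2\}\big)^k}{\tau^3\log^{3k+3}q}$$

*samples.*

The hard function has about $1/\tau$ stages that must be solved in order, as in the chain constructions for nonconvex optimization [Arjevani et al., 2023]. Each stage hides $k$ coordinates and a value for each of them. A hash modelled on the Hamming code ensures that one query can test only one candidate.

**Corollary 1.** *Under the conditions of Theorem 3, the minimax number of samples for success probability $3/4$ over $L$-Lipschitz functions is*

$$\tilde\Theta\Big(\big(q\min\{d,q^2\}\big)^k\big/\tau^3\Big).$$

*For $k=1$ this is $\tilde\Theta(\min\{dL/\tau^4,\,L^3/\tau^6\})$.*

For $k=1$, comparison with Theorem 1 shows that unimodality saves a factor of at least $\min\{d/q,\,q\}$, up to logarithms. The last result limits how much more it can save.

**Theorem 4.** *There is $c>0$ with the following property. Let $\tau\le1/8$, and require a $(\tau,1)$-local optimum with probability at least $3/4$.*

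*(a) If $q\ge1/c$ and $d\ge q^2$, unimodal $L$-Lipschitz functions need a budget of $cL^2/(\tau^4\log^2q)$.*

*(b) If $d\ge9$ and $\log d\le cq$, unimodal functions that are only assumed $L$-Lipschitz along each axis need a budget of $cd/\tau^2$.*

## 6 CONCLUSION

For bounded functions with a Euclidean Lipschitz constant, a coordinate-wise local optimum can be found with a number of noisy samples that does not grow with the dimension, although checking one cannot. Without unimodality, we have determined that number up to logarithms, at constant confidence and in the regime of Theorem 3. With unimodality it is strictly smaller in high dimension.

Three questions remain open. For unimodal functions, the exponent of $1/\tau$ is either $4$, $5$ or in between, and we do not know which. We do not know whether a dimension-free bound at our rates can have logarithmic dependence on $1/\delta$, since the usual remedy of repeating and checking is unavailable. Finally, Algorithm 2 needs to know $L$, and it would be useful to adapt to it.

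## References

C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics*, 2009.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics*, 1965.

J. Bergstra and Y. Bengio. Random search for hyper-parameter optimization. *JMLR*, 2012.

S. Chewi and A. Wibisono. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859, 2026.

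R. Combes, A. Proutière, and A. Fauquette. Unimodal bandits with continuous arms: order-optimal regret without smoothness. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2020.

A. Cutkosky, A. Das, W. Kong, C. Lee, and R. Sen. Blackbox optimization of unimodal functions. *UAI*, 2023.

S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

J. Kiefer. Sequential minimax search for a maximum. *Proceedings of the AMS*, 1953.

G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

Z. Song, S. Mei, and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*, 2022.

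Y. Wang, S. Du, S. Balakrishnan, and A. Singh. Stochastic zeroth-order optimization in high dimensions. *AISTATS*, 2018.

J. Y. Yu and S. Mannor. Unimodal bandits. *ICML*, 2011.

P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

## A PROOFS FOR SECTION 3

### A.1 PROOF OF LEMMA 1

Let $(X,W)$ be one draw with its estimate, and put $\sigma^2=1/(4m)$. The logarithm of each factor of $W$ lies in $[0,\gamma]$, and $n\gamma^2\le\sigma^2$. By Hoeffding's lemma, conditionally on $X$,

$$\mathbb E\,e^{\theta(\log W-\mathbb E\log W)}\le e^{\theta^2\sigma^2/8}\qquad\text{for all }\theta\in\mathbb R .$$

The case $\theta=1$ and Jensen's inequality give

$$\log w(X)-\sigma^2/8\le\mathbb E[\log W\mid X]\le\log w(X).$$

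Suppose $Q=P(y,\cdot)$. Let $a=\mathbb E\log w(X)$ and $Z=\log W-a$. As a function of the Gaussian $\xi$, $\log w(X)$ has Lipschitz constant $\sqrt h\,\beta L=\sigma$. Gaussian concentration gives $\mathbb E\,e^{\theta(\log w(X)-a)}\le e^{\theta^2\sigma^2/2}$. Taking $\theta=\pm2m$,

$$\mathbb E\,e^{2mZ}\le e^m,\qquad \mathbb E\,e^{-2mZ}\le e^{m+1/16}.$$

If $Q$ is uniform on two points, let $a$ be the larger value of $\log w$. The first bound holds again. The second holds conditionally on drawing a point that attains $a$. In both cases, Markov's inequality gives

$$\mathbb E[e^Z\mathbf 1\{Z>1\}]\le e^{1-m},\qquad \mathbb P(Z\ge-1)\ge1/4 .$$

Hence $e^{a-1}\le W^*\le e^{a+1}$, except with probability at most $(3/4)^m+me^{1-m}$. Condition on such a value of $W^*$. Each trial is accepted with probability at least $e^{-4}/4>1/220$, so all trials fail with probability at most $e^{-m/220}$.

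Relative to $Q$, an accepted point has density proportional to $\mathbb E[\min\{W,e^2W^*\}\mid X]$. The target has density proportional to $\mathbb E[W\mid X]$. The truncation removes mass at most $e^{a+1-m}$ from a total of at least $e^{a-1}/4$. The two laws are therefore within $4e^{2-m}$ in total variation. Adding the three errors proves the lemma. ∎

### A.2 PROOF OF LEMMA 2

Let $\nu_t$ be the law of $\bar x_t$, and put

$$A_t=\mathrm{KL}(\nu_{t-1}\|\Pi)-\mathrm{KL}(\mu_t\|\Pi),\qquad B_t=\mathrm{KL}(\mu_t\|\Pi)-\mathrm{KL}(\nu_t\|\Pi).$$

The computations below show that both steps preserve $\Pi$. Thus $A_t,B_t\ge0$, and all densities relative to $\Pi$ stay in $[e^{-\beta},e^\beta]$. Also,

$$\sum_t(A_t+B_t)\le\mathrm{KL}(\nu_0\|\Pi)\le\beta .\tag{2}$$

*The diffusion step.* Write $\nu=\nu_{t-1}$ and $g=d(\nu P)/d(\Pi P)$. Since $p$ is symmetric, the exact tilt draws $x$ given $y$ with density $\Pi(x)p(x,y)/(\Pi P)(y)$. So $(y,x_t)$ has density $g(y)\Pi(x)p(x,y)$, and

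$$\phi(x):=\frac{d\mu_t}{d\Pi}(x)=\mathbb E\,g(\operatorname{fold}(x+\sqrt h\,\xi)).$$

This function is positive and smooth, so $\mu_t$ is regular.

Let $N$ be the standard Gaussian law. Let $\lambda_x$ have density $g(\operatorname{fold}(x+\sqrt h\,\xi))/\phi(x)$ relative to $N$. Data processing and the decomposition $\log g(y)=\log\phi(x)+\log(g(y)/\phi(x))$ give

$$\mathrm{KL}(\nu\|\Pi)\ge\mathrm{KL}(\nu P\|\Pi P)=\mathrm{KL}(\mu_t\|\Pi)+\int\mathrm{KL}(\lambda_x\|N)\,d\mu_t(x).$$

Differentiating the Gaussian density gives $\nabla\log\phi(x)=\mathbb E_{\lambda_x}[\xi]/\sqrt h$. The variational formula for relative entropy, applied to linear functions, gives $\|\mathbb E_{\lambda_x}\xi\|_2^2\le2\,\mathrm{KL}(\lambda_x\|N)$. Together these form the reverse logarithmic Sobolev inequality [Bakry et al., 2014], and they yield

$$I(\mu_t)\le2A_t/h .$$

*The jump step.* Let $S=\{x_t,x_t'\}$ be the unordered pair. Let $\mathcal S_\mu$ be its law when $x_t\sim\mu$.

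The resampling kernel is symmetric with respect to Lebesgue measure. So if $x_t\sim\Pi$, then given $S$, the point $x_t$ is drawn from $S$ with probability proportional to $w$. This is exactly how $\bar x_t$ is drawn. The chain rule gives

$$\mathrm{KL}(\mu_t\|\Pi)=\mathrm{KL}(\mathcal S_{\mu_t}\|\mathcal S_\Pi)+\mathrm{KL}\big(\operatorname{law}(x_t,S)\,\|\,\operatorname{law}(\bar x_t,S)\big).$$

By data processing, the first term on the right is at least $\mathrm{KL}(\nu_t\|\Pi)$. So $B_t$ is at least the second term.

Consider the event that the marked element of $S$ is worse than the other element by at least $s$. For $(x_t,S)$ it has probability $p_t=\mathbb P(F(x_t')\ge F(x_t)+s)$. For $(\bar x_t,S)$ it has probability $p_t'\le e^{-\beta s/2}$, by (1). Relative entropy dominates squared Hellinger distance, so

$$B_t\ge\big(\sqrt{p_t}-\sqrt{p_t'}\big)^2\ge p_t/2-e^{-\beta s/2}.$$

Sum the two bounds over $t$ and apply (2). ∎

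### A.3 PROOF OF LEMMA 3

Put $\psi=\sqrt{d\mu/d\Pi}$. Fix $i$ and all other coordinates, and regard $F,\psi,\mu,\Pi$ as functions of the $i$th coordinate. Let $F$ attain its maximum $M$ on this line at $u^*$.

Suppose $F(u)<M-\tau$. Between $u$ and $u^*$ there is an interval $J$, ending at $u^*$, on which $F\ge M-\tau/2$, with equality at the other end. By Cauchy–Schwarz, $\int_J(F')^2\ge\tau^2/4$. For $v\in J$, Cauchy–Schwarz also gives

$$\psi(u)^2\le2\psi(v)^2+2\int_{[u,v]}(\psi')^2 ,$$

where $[u,v]$ is the segment between the two points.

By unimodality, $\Pi\ge\Pi(u)$ on $[u,v]$. By (1), $\Pi(u)\le e^{-\beta\tau/4}\Pi(v)$. Multiplying by $\Pi(u)$,

$$\mu(u)\le2e^{-\beta\tau/4}\mu(v)+2\int_0^1(\psi')^2\,\Pi .$$

Average over $v\in J$ with weight $F'(v)^2$ to get

$$\mu(u)\le\frac{8e^{-\beta\tau/4}}{\tau^2}\int_0^1(F')^2\mu+2\int_0^1(\psi')^2\,\Pi .$$

Now integrate over all such $u$ and over the other coordinates, and sum over $i$:

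$$\mu(\operatorname{gap}_1>\tau)\le\frac{8e^{-\beta\tau/4}}{\tau^2}\int\|\nabla F\|_2^2\,d\mu+2\int\|\nabla\psi\|_2^2\,d\Pi\le8q^2e^{-\beta\tau/4}+\tfrac12I(\mu).\qquad∎$$

If we know only that $F\ge F(u)-\eta$ between $u$ and $u^*$, then $\Pi\ge e^{-\beta\eta}\Pi(u)$ there. The same proof applies with $I(\mu)$ multiplied by $e^{\beta\eta}$.

### A.4 PROOF OF THEOREM 1

By Lemmas 2 and 3, the ideal chain fails with probability at most

$$\frac\beta{hT}+8q^2e^{-\beta\tau/4}\le\frac\delta4+\frac\delta4 .$$

By Lemma 1, the actual and ideal chains can be coupled to agree except with probability $O(Te^{-m/220})$. Since $T\le m\,(q/\delta)^{O(1)}$, this is at most $\delta/4$ when $C$ is large. The number of samples is at most $4mnT=O(m^3\beta^5L^2/\delta)$. ∎

## B PROOFS FOR SECTION 4

For a Lipschitz function $g$ on the cube, write $\|g\|^2=\int g^2\,dx$ and $\mathcal E(g)=\int\|\nabla g\|_2^2\,dx$. Identities involving derivatives hold almost everywhere.

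### B.1 STABILITY UNDER RESAMPLING

Let $X$ be uniform on the cube, and let $X'$ resample each coordinate with probability $\rho$. Write the Efron–Stein decomposition as $g=\sum_Sg_S$. Then

$$\mathbb E(g(X)-g(X'))^2=2\sum_S\big(1-(1-\rho)^{|S|}\big)\|g_S\|^2\le2\rho\sum_S|S|\,\|g_S\|^2 .$$

Moreover,

$$2\sum_S|S|\,\|g_S\|^2=\sum_i\iint\big(g(x)-g(x^{i\to u})\big)^2\,du\,dx\le\mathcal E(g),$$

where the last step is Cauchy–Schwarz on each line.

**Lemma 5.** *Let $g$ be Lipschitz, let $G$ be $L$-Lipschitz, and let $\epsilon>0$. Put $\mathcal B=\mathcal E(g)+12(L/\epsilon)^2\|g\|^2$. Then*

$$\sum_i\iint g(x)^2\,\mathbf 1\{|G(x^{i\to u})-G(x)|\ge\epsilon\}\,du\,dx\le\mathcal B,\tag{3}$$

$$\mathbb E\big[g(X)^2\,\mathbf 1\{|G(X')-G(X)|\ge\epsilon\}\big]\le\rho\,\mathcal B.\tag{4}$$

*Proof.* Let $b$ be the symmetric tent function supported on $[0,\epsilon]$ with $\int b^2=1$. Then $\int bb'=0$ and $\int(b')^2=12/\epsilon^2$. For $s\in\mathbb R$, put $g_s(x)=g(x)\,b(G(x)-s)$. Expanding the gradient gives $\int\mathcal E(g_s)\,ds\le\mathcal B$.

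If $|G(x)-G(x')|\ge\epsilon$, the two tents do not overlap, so $\int(g_s(x)-g_s(x'))^2\,ds\ge g(x)^2$. Apply the inequalities preceding the lemma to $g_s$ and integrate over $s$. ∎

### B.2 CHOOSING A MOVE SMOOTHLY

A *move* $\alpha$ is either empty, with $x^\alpha=x$, or a pair $(i,u)$, with $x^\alpha=x^{i\to u}$. Give the empty move mass one. Give the pairs counting measure in $i$ times Lebesgue measure in $u$. Put $G^+(x)=\max_\alpha G(x^\alpha)$.

**Lemma 6.** *Let $G$ be $L$-Lipschitz and let $r=L/\epsilon\ge2$. There are nonnegative Lipschitz functions $v_\alpha$ such that:*

1. *$\int v_\alpha(x)^2\,d\alpha=1$ for every $x$.*
2. *If $v_\alpha(x)>0$, then $G(x^\alpha)\ge G^+(x)-3\epsilon$. If moreover $\alpha$ is not empty, then $G(x^\alpha)>G(x)$.*
3. *For every Lipschitz $g$, $\int\mathcal E(gv_\alpha)\,d\alpha\le C\big(\mathcal E(g)+r^2\log^2r\,\|g\|^2\big)$, with $C$ absolute.*

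*Proof.* Let $\lambda=6\log r/\epsilon$, so that $\lambda L=6r\log r$ and $e^{-\lambda\epsilon}=r^{-6}\le1/64$. For nonempty $\alpha$, put

$$D_\alpha(x)=G(x^\alpha)-G^+(x),\qquad \psi_\alpha=\big(e^{\lambda D_\alpha}-e^{-\lambda\epsilon}\big)_+,\qquad Z=\int_{\alpha\ne\emptyset}\psi_\alpha^2\,d\alpha .$$

Each $D_\alpha$ is $2L$-Lipschitz. Next to a maximizing move there is an interval of values $u$, of length $1/(\lambda L)$, on which $\lambda D_\alpha\ge-1$. There $\psi_\alpha\ge1/3$. Hence

$$Z\ge\frac1{9\lambda L}.\tag{5}$$

Let $\theta(x)$ be $0$ when $G^+-G\le2\epsilon$, be $\pi/2$ when $G^+-G\ge3\epsilon$, and be linear in $G^+-G$ in between. Then $\|\nabla\theta\|_2\le\pi r$. Define

$$v_\emptyset=\cos\theta,\qquad v_\alpha=\sin\theta\cdot\psi_\alpha/\sqrt Z .$$

Property 1 is immediate. If $v_\emptyset>0$, then $G>G^+-3\epsilon$. If $v_\alpha>0$ for a nonempty $\alpha$, then $G(x^\alpha)>G^+(x)-\epsilon>G(x)+\epsilon$. This proves property 2.

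For property 3, recall that the derivative of a unit vector is orthogonal to it. Also, normalizing a vector $\psi$ multiplies the norm of its derivative by at most $1/\|\psi\|$. Therefore

$$\int\|\nabla(gv_\alpha)\|_2^2\,d\alpha\le\|\nabla g\|_2^2+g^2\Big(\|\nabla\theta\|_2^2+\frac{\sin^2\theta}Z\int\|\nabla\psi_\alpha\|_2^2\,d\alpha\Big).$$

We have $\|\nabla\psi_\alpha\|_2\le2\lambda L(\psi_\alpha+e^{-\lambda\epsilon})\mathbf 1\{\psi_\alpha>0\}$. Let $M(x)$ be the measure of the moves with $G(x^\alpha)\ge G(x)+\epsilon$. Where $\sin\theta>0$, every move with $\psi_\alpha>0$ is of this kind. By (5),

$$\frac{\sin^2\theta}Z\int\|\nabla\psi_\alpha\|_2^2\,d\alpha\le8(\lambda L)^2+72(\lambda L)^3r^{-12}M(x).$$

The coefficient of $M(x)$ is bounded by an absolute constant. By (3), $\int g^2M\,dx\le\mathcal E(g)+12r^2\|g\|^2$. Integrating over $x$ proves property 3. ∎

### B.3 PROOF OF LEMMA 4

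Set $\epsilon=\tau/(8k)$. Let $\omega$ be a list of moves whose nonempty members involve distinct coordinates. Let $H_{\omega,j}(x)$ be the largest value of $F$ at a point that agrees with $\omega$ on the coordinates it assigns, and differs from $x$ in at most $j$ other coordinates.

This function is a maximum of $L$-Lipschitz functions, so it is $L$-Lipschitz. For the empty list, $H_{\omega,k}=F+\operatorname{gap}_k$. For every list, $H_{\omega,0}(x)=F(x^\omega)$.

*Selecting $k$ moves.* Start from the empty list, with $g_\omega=\sqrt\mu$. For $j=k,\dots,1$, apply Lemma 6 for each current list $\omega$ with $G=H_{\omega,j-1}$, and set $g_{\omega\alpha}=g_\omega v_\alpha$. Note that $G^+=H_{\omega,j}$.

Suppose $g_{\omega\alpha}(x)>0$. We claim that $G(x^\alpha)\le H_{\omega\alpha,j-1}(x)$. This is clear if $\alpha$ is empty. If $\alpha=(i,u)$, then $G(x^\alpha)>G(x)$, so $\omega$ does not assign coordinate $i$. A point attaining $G(x^\alpha)$ must have $i$th coordinate $u$, since otherwise it would be admissible in the maximum defining $G(x)$. This proves the claim, and hence

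$$H_{\omega\alpha,j-1}(x)\ge H_{\omega,j}(x)-3\epsilon .$$

After $k$ steps, we have $\int g_\omega(x)^2\,d\omega=\mu(x)$ and

$$g_\omega(x)>0\quad\Longrightarrow\quad F(x^\omega)\ge F(x)+\operatorname{gap}_k(x)-3k\epsilon .\tag{6}$$

Since $\log w$ is $\beta L$-Lipschitz,

$$\mathcal E(\sqrt\mu)=\tfrac14\int\|\nabla\log\mu\|_2^2\,d\mu\le\tfrac12\big(I(\mu)+\beta^2L^2\big).$$

Put $\Lambda=I(\mu)+\beta^2L^2+q^2\log^2q$. Applying property 3 at each step gives $\int\mathcal E(g_\omega)\,d\omega=O_k(\Lambda)$.

*Resampling the other coordinates.* Draw $(V,\omega)$ with density $g_\omega(V)^2$, so that $V\sim\mu$. Then form $V'$ from $V$ with independent randomness. Apply (4) with $g=g_\omega$ and $G(x)=F(x^\omega)$, and integrate over $\omega$:

$$\mathbb P\big(|F((V')^\omega)-F(V^\omega)|\ge\epsilon\big)\le C_k\rho\Lambda .$$

Let $E_1$ be the event $F((V')^\omega)\ge F(V)+\tau/2$. Since $(3k+1)\epsilon\le\tau/2$, (6) gives

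$$\mathbb P(E_1)\ge\mu(\operatorname{gap}_k>\tau)-C_k\rho\Lambda .$$

*Hitting the selected move.* Let $E_2$ be the event that every coordinate assigned by $\omega$ is resampled and lands within $\epsilon/L$ of its assigned value. Given $(V,\omega)$, this has probability at least $(\rho\epsilon/L)^k=(\rho/(8kq))^k$.

Given $(V,\omega)$, the events $E_1$ and $E_2$ involve disjoint sets of coordinates, so they are independent. On their intersection,

$$F(V')\ge F((V')^\omega)-\sqrt k\,\epsilon\ge F(V)+\tau/4 .$$

Thus $\mathbb P(F(V')\ge F(V)+\tau/4)\ge(\rho/(8kq))^k\,\mathbb P(E_1)$. Rearranging proves the lemma. ∎

### B.4 PROOF OF THEOREM 2

Since $T\ge8m\beta$, Lemma 2 bounds the average of $I(\mu_t)$ by $\beta^2L^2$. For $C_1\ge1$ we also have $q^2\log^2q\le\beta^2L^2$. Average Lemma 4 over $t$, and use Lemma 2 with $s=\tau/4$. The ideal chain fails with probability at most

$$\Big(\frac{8kq}\rho\Big)^k\frac{2\beta}T+2\Big(\frac{8kq}\rho\Big)^ke^{-\beta\tau/8}+3C_k\rho\beta^2L^2 .$$

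The first term is at most $\delta/4$ by the choice of $T$. The third is at most $\delta/4$ when $c$ is small.

For the second term, note that $8kq/\rho\le(8kC_1^2/c)(q/\delta)^5$, while $e^{-\beta\tau/8}=(q/\delta)^{-C_1/8}$ and $q/\delta\ge4$. So this term is at most $\delta/4$ when $C_1$ is large.

Finally, $T\le m\,(q/\delta)^{O_k(1)}$. By Lemma 1, a large $C_2$ makes the coupling error at most $\delta/4$. The number of samples is at most $4mnT=\tilde O(\beta^3(q^3/\delta)^k/\delta)$. ∎

*Grid search in low dimension.* Consider all changes of at most $k$ coordinates to values in a grid of mesh $\tau/(4L\sqrt k)$. Estimate $F$ to accuracy $\tau/8$ at each of these points and at the current point. Move if some estimated gain is at least $\tau/2$, and stop otherwise.

When all estimates are accurate, each move gains at least $\tau/4$, so there are at most $4/\tau$ moves. At the end, $\operatorname{gap}_k\le\tau/2+\tau/4+\tau/4$. Hoeffding's inequality and a union bound give a total of $\tilde O((dq)^k/\tau^3)$ samples. With Theorems 2 and 3, this proves Corollary 1.

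## C PROOFS FOR SECTION 5

In both constructions, samples are Bernoulli with means in $[1/4,1/2]$. For two such means $a,a'$, the relative entropy is at most $6(a-a')^2$. We draw the function at random, so it suffices to consider deterministic algorithms. Coordinates not mentioned have no effect on $F$.

### C.1 PROOF OF THEOREM 3

*Parameters.* Put

$$\ell=\lceil\log_2q\rceil,\qquad M=10k\ell,\qquad \epsilon=\frac{4M}q,\qquad K=\Big\lfloor\frac1{8\tau M}\Big\rfloor .$$

Let $D=2^b$ be the largest power of two not exceeding $\min\{d/(4k),\,1/(128\epsilon^2)\}$. Put $s=M-kb-1$.

When $c_k$ is small, $\tau M$ and $\epsilon$ are small, $q$ is large, and $K,b\ge1$. Also $b\le2\ell$, so $s\ge7k\ell$.

We use $K$ *registers* $r^{(1)},\dots,r^{(K)}\in[0,1]^s$ and $k$ *blocks*. Each block has coordinates $y\in[0,1]^b$ and $v_a\in[0,1]$ for $a\in\{0,1\}^b$. The total number of coordinates is at most $d/8+d/2$. The *hash* of a block is

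$$H=y+\sum_av_a\,a\pmod 1\ \in(\mathbb R/\mathbb Z)^b .$$

*Targets.* Let $\mathcal U=\{3\epsilon j:0\le j<\lfloor1/(12\epsilon)\rfloor\}$. For $a\in\{0,1\}^b$ and $u\in\mathcal U$, define the following subset of one block:

$$N_{a,u}=\big\{H\equiv ta\text{ for some }t\in[\tfrac38,\tfrac58],\ \text{ and }\ v_a\in u+\tfrac14\mathbb Z\big\}.$$

Any point with $H\equiv0$ reaches $N_{a,u}$ by changing only $v_a$. It suffices to add a suitable $t\in[3/8,5/8]$ modulo 1.

The open $\epsilon$-neighbourhoods of these sets are disjoint. Indeed, a displacement of length less than $\epsilon$ changes each entry of $H$ by less than $\epsilon\sqrt D<1/8$. So $H$ determines $a$, and then $v_a$ determines $u$.

A *target* $N_\theta$ imposes one such set on each of the $k$ blocks. There are $R=(D|\mathcal U|)^k$ targets, and their open $\epsilon$-neighbourhoods are disjoint.

*The function.* For each stage $j\le K$, independently draw a uniform target $\theta_j$ and a uniform string $\sigma_j\in\{0,1\}^s$. Let $E_j$ be the set on which $r^{(i)}=\sigma_i$ for all $i\le j$, with $E_0$ the whole cube.

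Define closed sets $A_0,\dots,A_{KM}$ by $A_{jM}=E_j$ and by the following steps within stage $j$:

- For $1\le i\le kb$, $A_{(j-1)M+i}$ is the part of $E_{j-1}$ on which the first $i$ of the $kb$ hash entries vanish.
- For $0\le i<s$, $A_{(j-1)M+kb+1+i}$ is the part of $E_{j-1}\cap N_{\theta_j}$ on which the first $i$ entries of $r^{(j)}$ agree with $\sigma_j$.

Every point of $A_i$ reaches $A_{i+1}$ by changing at most $k$ coordinates.

Let $\operatorname{dist}_*$ be the distance in the norm that adds the Euclidean norm of the registers to the Euclidean norm of the remaining coordinates. This norm is at most $\sqrt2$ times the Euclidean norm. Put

$$F(x)=\frac14+\max_{0\le i\le KM}\Big(2\tau i-\frac L2\operatorname{dist}_*(x,A_i)\Big).$$

Then $F$ is $L$-Lipschitz with values in $[1/4,1/2]$.

Say that $x$ *unlocks* stage $j$ if every entry of registers $1,\dots,j$ is at distance less than $1/2$ from its secret bit. If $x$ does not unlock stage $j$, each term with $i\ge jM$ is at most $1/4-L/4\le0$. The term $i=0$ equals zero, so those terms can be dropped. In that case $F(x)$ depends only on the secrets of stages $1,\dots,j$.

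*Every local optimum unlocks stage $K$.* Suppose $x$ does not. Then the maximum is attained at some $i<KM$. Let $p\in A_i$ be nearest to $x$, and let $p'\in A_{i+1}$ differ from $p$ in at most $k$ coordinates.

Form $x'$ by copying those coordinates of $p'$ into $x$. Then $x'-p'$ is $x-p$ with some entries set to zero. Hence $F(x')\ge F(x)+2\tau$.

*Each query tests one target.* Let $F_j$ be defined like $F$, but using only $i\le(j-1)M+kb$. It depends only on the secrets of stages before $j$.

The remaining sets of stage $j$ lie in $E_{j-1}\cap N_{\theta_j}$. The distance to this intersection is $\operatorname{dist}_*(x,E_{j-1})+\operatorname{dist}(x,N_{\theta_j})$, because one condition concerns the registers and the other the blocks. Compare the remaining terms with the term $i=(j-1)M$, and use $L\epsilon/2=2\tau M$. For every $x$ that does not unlock stage $j$,

$$0\le F(x)-F_j(x)\le2\tau M\cdot\mathbf 1\{\operatorname{dist}(x,N_{\theta_j})<\epsilon\}.\tag{7}$$

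*Each stage is slow.* Treat the output as one more query, repeated forever. Let $T_j$ be the index of the first query that unlocks stage $j$, with $T_0=1$. Put $S=\lfloor R/(3072\tau^2M^2)\rfloor$. Call stage $j$ *short* if $T_{j-1}<\infty$ and $T_j-T_{j-1}<S$.

Condition on $T_{j-1}<\infty$, on the secrets of stages before $j$, and on the answers preceding query $T_{j-1}$. Those answers do not depend on $(\theta_j,\sigma_j)$, so this pair is still uniform. Compare two joint laws of this pair and the $S$ queries and answers starting at $T_{j-1}$.

- Under $\mathbb P_0$, all queries are answered using $F_j$.
- Under $\mathbb P_1$, queries that unlock stage $j$ are answered using $F_j$, and all others using $F$.

The second law gives the true probability that stage $j$ is short. Under the first, the queries are independent of $(\theta_j,\sigma_j)$, so the stage is short with probability at most $S2^{-s}$. This is at most $1/16$, since $S\le q^{3k+2}$ and $2^s\ge q^{7k}$.

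Each query is within $\epsilon$ of at most one of the $R$ targets. By (7) and the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{6S(2\tau M)^2}R\le\frac1{128}.$$

By Pinsker's inequality, stage $j$ is short with probability at most $1/16+1/16=1/8$.

If the algorithm succeeds with a budget below $KS/2$, then $T_K-1<KS/2$, so more than half of the stages are short. By Markov's inequality, this has probability at most $1/4$. Finally, $KS$ is of order $(D/\epsilon)^k/(\tau M)^3$, where $D=\Omega_k(\min\{d,q^2\}/\ell^2)$ and $1/\epsilon=q/(40k\ell)$. This is the stated bound. ∎

### C.2 PROOF OF THEOREM 4

Fix $b\ge2$ with $3^b\le d$. Use one coordinate $v_a$ for each nonzero $a\in\{-1,0,1\}^b$, and put

$$H(v)=\frac23\sum_av_a\,a\pmod1 .$$

Let $\chi:\mathbb R/\mathbb Z\to[0,1]$ equal $1$ within distance $\frac16(1-\frac1{10b})$ of zero, vanish beyond distance $\frac16(1-\frac1{20b})$, and be linear in between. Draw $s$ uniformly from $(\mathbb R/\mathbb Z)^b$, and set

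$$F(v)=\frac14+2\tau\min_j\chi(H_j(v)-s_j).$$

The slope of $\chi$ is $120b$. So $F$ has Lipschitz constant at most $160b\tau$ along each axis, and at most $160b\tau\,3^{b/2}$ in the Euclidean norm.

*Unimodality.* Along an axis, each $H_j$ is constant or sweeps an arc of length $2/3$ in one direction. Each positive superlevel set of $\chi$ is an arc shorter than $1/3$, so it meets the swept arc in a connected set. The superlevel sets of $F$ on the line are therefore intersections of intervals. Since $F$ is continuous, it is unimodal.

*A fixed point is often improvable.* Fix $v$. Each $v_a$ can move by $+1/2$ or by $-1/2$, which shifts $H$ by $a/3$ or $-a/3$. So at least $(3^b-1)/2$ distinct nonzero shifts are available.

Suppose $s$ lies in the box of half-width $\frac16(1-\frac1{10b})$ around one of the shifted values. Then $F(v)=1/4$, and the corresponding move gains $2\tau$. These boxes are disjoint, so

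$$\mathbb P(\operatorname{gap}_1(v)>\tau)\ge\frac{3^b-1}2\cdot\frac{(1-\frac1{10b})^b}{3^b}\ge0.4 .$$

*The function looks constant.* For each fixed $v$, $\mathbb P(F(v)>1/4)\le3^{-b}$. Consider a run with budget $B$ in which every query is answered using the constant $1/4$. Its output is independent of $s$, so it fails for $F$ with probability at least $0.4$.

The relative entropy from this run to the true run, jointly with $s$, is at most $24B\tau^23^{-b}$. If $B\le3^b/(1200\tau^2)$, Pinsker's inequality shows that the true run fails with probability at least $0.3$.

For part (a), take the largest $b$ with $160b\,3^{b/2}\le q$. Then $3^b\le d$ and $3^b=\Omega(q^2/\log^2q)$. For part (b), take the largest $b$ with $3^b\le d$. The hypothesis $\log d\le cq$ ensures that $160b\tau\le L$. ∎
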